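# The Iteration Count of a Resilient Hybrid Observer for a Distributed Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid observer of Wang, Morse, Fullmer and Liu lets $m$ agents estimate the state of $\dot x=Ax$, $y_i=C_ix$ over a switching, strongly connected graph. In each period $T$ it performs $q$ rounds of averaging and orthogonal projection. Orthogonality refers to an inner product, which the designer may choose. This paper asks when one inner product, fixed before it is known which agents will fail, makes the required $q$ independent of the sensors and of the state dimension. For $m\ge3$, this is shown to be possible exactly when a certain finite game has value less than one. If every $r\ge2$ agents are jointly observable and any $f\le m-r$ may fail, the condition is $fr<m$. When it is violated, no other constant gains help. When it holds, the least worst-case $q$ is $a\,(m-\lceil m/r\rceil)!$, up to a factor polynomial in $m$ and an additive $O(m)$. Here $a=(\alpha+\lambda)T$, where $\alpha$ bounds the real parts of the eigenvalues of $A$ and $\lambda$ is the desired convergence rate. With joint observability alone and no failures, the least worst-case $q$ is determined exactly.

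## I. Introduction

A hybrid observer for a jointly observable linear system with a changing neighbor graph was introduced in [1] and developed in [2]. One of its virtues is resilience. If some agents leave, the others can continue with the same gains, provided that they remain strongly connected and jointly observable and that the number $q$ of iterations per period is large enough.

The last proviso is a serious one. The sufficient values of $q$ in [1], [2] contain the factor $m^{(m-1)^2}/(1-\rho)$, where $\rho<1$ depends on the angles between the agents' unobservable spaces. They also grow with a norm or logarithmic norm of $A$. For fixed $m$ and a fixed spectrum they can be arbitrarily large.

Angles and norms, however, depend on coordinates. One may hope to choose coordinates that are good for every group of agents that might survive. The purpose of this paper is to decide when this can be done and how many iterations are then needed.

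For a single failure it can always be done, provided any $m-1$ agents are jointly observable. For two failures, even heavy redundancy may not suffice. With 100 agents, any 50 of which are jointly observable, no bound on $q$ covers two failures for all choices of sensors.

## II. The Problem

There are $m\ge3$ agents, with labels in $\mathbf m=\{1,\dots,m\}$. Agent $i$ senses $y_i=C_ix$, where $\dot x=Ax$ and $x\in\mathbb R^n$. Write $\mathcal V_i$ for the unobservable space of $(C_i,A)$. It is $A$-invariant. A set $S\subset\mathbf m$ is *jointly observable* if $\bigcap_{i\in S}\mathcal V_i=0$.

The neighbor graph on the agents that are present has an arc from $j$ to $i$ when $j$ is a neighbor of $i$. It always has self-arcs and is strongly connected. Otherwise it may switch arbitrarily.

Two families of subsets of $\mathbf m$ are given.

- A nonempty family $\mathcal S$ of nonempty sets lists the groups known to be jointly observable.
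- A family $\mathcal F$ lists the groups that may fail. It contains the empty set, and each $F\in\mathcal F$ is disjoint from some $S\in\mathcal S$.

Fix $\alpha\ge0$, $\lambda>0$ and $T>0$, and put
$$a=(\alpha+\lambda)T.$$
A system, of any dimension, is *admissible* if each $S\in\mathcal S$ is jointly observable and each eigenvalue of $A$ has real part at most $\alpha$. The problem is to find the least $q$ with which the hybrid observer can be designed, for every admissible system, to converge at rate $\lambda$ whichever $F\in\mathcal F$ fails.

We allow $C_i=0$. This is only a convenience. Appending a coordinate with eigenvalue $\alpha$ that all agents sense leaves the $\mathcal V_i$ unchanged, and the lower bounds below are proved in the same way.

### A. Background

The inner iteration is the linear equation solver of [3]. Rates for projected consensus on switching graphs, in terms of a regularity constant of the constraint sets, appear in [4]. Factorial behavior of random walks on fixed directed graphs is known [5]. Lemma 2 and Proposition 1 below obtain the sharp factorial order under switching.

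The nested decomposition used for Theorem 2(iii) is that of [6]. It also underlies the observer of [7], which uses freshness indices and needs no inner iterations. Our lower bounds concern the architecture of [1], [2] and do not apply to that observer.

Choosing coordinates that spread out a family of vectors or subspaces is an idea of Barthe [8], Forster [9], and Bennett, Carbery, Christ and Tao [10]. Lemma 4(a) is a one-sided form of it, made compatible with $A$. The distinction between algebraic and numerical tolerance of erasures is studied for frames in [11]. The game below extends the load of a quorum system [12]. We know of no earlier criterion for a sensor-independent $q$ under failures.

## III. Observer

We recall the observer of [1]. Let $L_i$ have full row rank and kernel $\mathcal V_i$. Agent $i$ runs a local observer with output $w_i=L_ix+\mu_i$, where $\mu_i$ decays at an exponential rate greater than $\lambda$.

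Between event times $t_j=jT$, the estimate obeys $\dot x_i=Ax_i$. For a fixed $\tau\in(0,T)$, the agent sets $z_i(0)=x_i(t_j-\tau)$ and computes
$$z_i(l+1)=\bar z_i(l)-Q_i\big(L_i\bar z_i(l)-w_i(t_j-\tau)\big),\qquad 0\le l<q.$$
It then resets $x_i(t_j)=e^{A\tau}z_i(q)$. Here and throughout, a bar denotes the average over the agent's current neighbors.

Put $P_i=I-Q_iL_i$. When the $\mu_i$ vanish, the errors $\xi_i=z_i-x(t_j-\tau)$ satisfy
$$\xi_i(l+1)=P_i\bar\xi_i(l).\tag{1}$$
Thus one iteration multiplies the stacked error by $M=P(\Phi\otimes I)$, where $P=\operatorname{diag}(P_i)$ and $\Phi$ is the averaging matrix of the graph. One period multiplies it by an *event matrix*
$$(I\otimes e^{AT})M_q\cdots M_1 .$$

The observer *has rate* $\lambda$ if, for some constant $g$, every product of $j$ event matrices has norm at most $ge^{-\lambda Tj}$. Since the $\mu_i$ decay faster, this is equivalent to a bound of order $e^{-\lambda t}$ on the estimation errors, uniform over graph sequences. A choice of gains $Q_i$ *succeeds* if, for every $F\in\mathcal F$, the observer formed by the agents outside $F$ has rate $\lambda$.

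A *metric design* is a choice
$$Q_i=G^{-1}L_i'(L_iG^{-1}L_i')^{-1}$$
with one positive definite matrix $G$. Then $P_i$ is the orthogonal projection on $\mathcal V_i$ for the inner product $x'Gy$. This is just the observer of [1] in other coordinates. The matrix $G$ may depend on the system, but not on $F$ or on the graphs.

Let $q^*$ be the least $q$ for which every admissible system has a successful metric design. Put $q^*=\infty$ if there is no such $q$.

## IV. Main Results

Define
$$\kappa=\min_{\mathbb P}\ \max_{F\in\mathcal F}\ \mathbb E\,|S\cap F|,\tag{2}$$
where $S$ is drawn from a probability distribution $\mathbb P$ on $\mathcal S$. This is the value of a finite zero-sum game, and it involves no data of the system. Below, $K$ denotes an absolute constant.

**Theorem 1.** *Under the assumptions of Section II, $q^*$ is finite if and only if $\kappa<1$. If $\kappa<1$, then*
$$q^*\le K\Big(m+\frac{a\,(m-1)!}{1-\kappa}\Big).$$
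*If $\kappa\ge1$, then for every $q$ there is an admissible system for which no constant gain matrices $Q_i$, metric or not, succeed. This system has $A=\alpha I$, and its dimension depends only on $\mathcal S$ and $\mathcal F$.*

Sharper statements hold when only the sizes of the groups matter. Let $H_N$ be the $N\times N$ matrix whose $(k,j)$ entry is $1/(k+1)$ for $j\le k+1$ and zero otherwise. Let $\varrho_N$ be its spectral radius, and put
$$\nu_N=1/\ln(1/\varrho_N).$$
For example, $\varrho_1=1/2$ and $\varrho_2=5/6$. Lemma 2 shows that $\nu_N\sim e\,N!$.

**Theorem 2.** *Let $m\ge3$, $2\le r\le m$ and $0\le f\le m-r$. Let $\mathcal S$ consist of all sets of size $r$, and $\mathcal F$ of all sets of size at most $f$. Then $q^*$ is finite if and only if*
$$fr<m .$$
*In that case the following hold.*

*(i) With $N=m-\lceil m/r\rceil$,*
$$\frac{a\,N!}{Km^3}\le q^*\le K(m+ra\,N!).$$

*(ii) If $r=m-1$, then $a\,(m-2)!<q^*\le K\big(m+a\,(m-2)!\big)$.*

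*(iii) If $r=m$, then $q^*=\lfloor a\,\nu_{m-1}\rfloor+1$.*

Thus joint observability survives the loss of $m-r$ agents, whereas a sensor-independent iteration count survives the loss of only $\lceil m/r\rceil-1$.

### A. Examples

The numerical example of [1] has $m=3$, $T=1$ and $\alpha=0.1$. It uses $q=45$ to certify $\lambda=0.025$. Here $a\nu_2=0.125/\ln1.2<1$. By Theorem 2(iii), one iteration suffices in suitable coordinates, for every jointly observable system with these parameters.

The closing section of [1] considers four agents, any one of which may leave. In that case $\kappa=3/4$, and Theorem 2(ii) applies.

Now let any two of four agents leave. Take $A=\alpha I_2$ and, for small $\varepsilon>0$,
$$C_1=[1\ \ 0],\quad C_2=[1\ \ \varepsilon],\quad C_3=[0\ \ 1],\quad C_4=[\varepsilon\ \ 1].$$
Every pair is jointly observable, and $\kappa=1$. Stretching one coordinate separates the first two sensors but brings the last two closer together. Lemma 5 generalizes this obstruction.

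## V. Analysis

For a real vector $u$ indexed by the agents, $u_{(1)}\le u_{(2)}\le\cdots$ denote its entries in increasing order. Write $y_+=\max\{y,0\}$, $e_i$ for a standard basis vector, and $\mathbf 1$ for the vector of ones. In a metric design, $|\cdot|$ is the norm defined by $G$, and $\|\xi\|=\max_i|\xi_i|$. Iteration (1) then never increases $\|\xi\|$.

### A. Scalar averaging

Strong connectivity enters the upper bounds only through the following fact.

**Lemma 1.** *Let $k\ge1$ be less than the number of agents. If*
$$u_{(k+1)}\ge y+\sum_{j\le k}(y-u_{(j)})_+,\tag{3}$$
*then $\bar u_{(k)}\ge y$. It suffices to check (3) with lower bounds in place of the $u_{(j)}$.*

**Proof of Lemma 1:** Let $B$ be the set of agents holding the $k$ smallest entries. By (3), an agent with a neighbor outside $B$ has average at least $y$. Every agent outside $B$ has such a neighbor, namely itself. By strong connectivity, so does some agent in $B$. Hence at most $k-1$ averages are below $y$. The last assertion follows from the monotonicity of (3). ∎

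**Lemma 2.** *(a) $\nu_N\ge N!$, and $\nu_N\sim e\,N!$.*

*(b) Suppose there are $N+1$ agents, with nonnegative values satisfying $u_i(l+1)\le\bar u_i(l)$. Suppose that $u(l)$ has a zero entry for each $l\ge1$. Then*
$$\max_iu_i(l)\le g\,\varrho_N^{\,l}\max_iu_i(0),$$
*where $g$ depends only on $N$.*

**Proof of Lemma 2:** Write $\varrho=\varrho_N$. The matrix $H_N$ is irreducible and substochastic, and its last row sum is less than one. So $0<\varrho<1$, and there are positive right and left Perron vectors $v$ and $\pi$. Normalize them so that $\pi'\mathbf 1=1$.

(a) Put $D_k=k!\sum_{j=0}^k1/j!$ and $h_k=D_k+\dots+D_N$. From $D_1=2$ and $D_k=kD_{k-1}+1$, induction gives $D_k=k+1+\sum_{1\le j<k}jD_j$. These identities say that $(I-H_N)h=\mathbf 1$. Hence
$$D_N\le\frac1{1-\varrho}=\pi'h\le D_1+\dots+D_N.$$
Also $\frac1{1-\varrho}-1\le\nu_N\le\frac1{1-\varrho}$. Both assertions follow, since $D_N\ge2N!$ and $D_1+\dots+D_N\sim D_N\sim eN!$.

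(b) With $v_{N+1}=0$, we have
$$(k+1)\varrho v_k=v_1+\dots+v_{k+1},\qquad 1\le k\le N.\tag{4}$$
If $v_1\ge\dots\ge v_k$, then (4) gives $v_{k+1}\le((k+1)\varrho-k)v_k<v_k$. So $v$ is decreasing.

Suppose that the $k$th largest entry of $u(l)$ is at most $cv_k$ for all $k\le N+1$. Apply Lemma 1 to $-u(l)$, with lower bounds $-cv_j$ and $y=-c\varrho v_k$. By (4), condition (3) holds with equality. So the $k$th largest entry of $u(l+1)$ is at most $c\varrho v_k$ for $k\le N$. The zero entry gives the same conclusion for $k=N+1$. Start the induction at $l=1$ with $c=\max_iu_i(0)/v_N$. ∎

To deal with projections that do not commute, we need a version that tolerates a nonlinear loss.

**Lemma 3.** *Let $p\ge1$ be less than the number of agents. Suppose that for $0\le l\le3p$ the vectors $\psi(l)$ are nonnegative and satisfy $\psi_{(p+1)}(l)\ge1$. Suppose also that*
$$\psi_i(l+1)+\psi_i(l+1)^{3/2}\ge\bar\psi_i(l),\qquad l<3p.\tag{5}$$
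*Then $\psi_{(1)}(3p)\ge10^{-6}/(p-1)!$.*

**Proof of Lemma 3:** For $1\le k\le p$, put $\eta_k=2^{k-p}$. Then
$$\sum_k\eta_k<2,\qquad p\eta_k\le k,\qquad \frac{(k-1)!}{p!}\le3\eta_k^2,\qquad\frac1{(p-1)!}\le11\eta_k^2 .\tag{6}$$
The last two bounds follow by comparing each factor of the factorials with 4. By (5),
$$0\le w\le\eta_k^2\ \text{ and }\ \bar\psi_{(k)}(l)\ge(1+\eta_k)w\quad\Longrightarrow\quad\psi_{(k)}(l+1)\ge w.\tag{7}$$

*The first $2p$ steps.* Define
$$g_{p+1}=\frac13,\qquad g_k=\frac{(k+2)\,g_{k+1}}{(k+1)^2(1+\eta_k)^2}.$$
We have $\frac{k+2}{(k+1)^2}=\frac1k\big(1-\frac1{(k+1)^2}\big)$ and $\prod_{k\ge1}\big(1-\frac1{(k+1)^2}\big)=\frac12$. Therefore
$$\frac1{6e^4}\,\frac{(k-1)!}{p!}\le g_k\le\frac13\,\frac{(k-1)!}{p!}.$$

We claim that $\psi_{(k)}(l)\ge g_k$ for $l\ge2(p+1-k)$. This holds for $k=p+1$. Suppose $\psi_{(k+1)}\ge g_{k+1}$ from time $l_0$ on, and put
$$w=\frac{g_{k+1}}{(k+1)(1+\eta_k)}.$$
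By (6), both $w$ and $g_k$ are at most $\eta_k^2$. Lemma 1 with $y=g_{k+1}/(k+1)$, followed by (7), gives $\psi_{(k)}\ge w$ from time $l_0+1$ on.

Next take $y=(1+\eta_k)g_k=w(k+2)/(k+1)$. The right side of (3) is then at most
$$(k+1)y-w=(k+1)w\le g_{k+1}.$$
So $\psi_{(k)}\ge g_k$ from time $l_0+2$ on, which proves the claim.

*The last $p$ steps.* Put $s=10^{-6}/p!$ and
$$b_1=0,\qquad b_{k+1}=\big(k+(k+1)\eta_k\big)b_k+(k+1)^2s .$$
Divide this recursion by $k!$. Since $\prod(1+2\eta_k)\le e^4$ and $\sum_{k\ge1}(k+1)^2/k!=5e-1$, we get $b_k\le700s(k-1)!$. It follows that $b_k\le g_k$ and $b_{p+1}+ps\le1$. By (6), also $b_k+ps\le\eta_k^2$ for $k\le p$.

We claim that
$$\psi_{(k)}(2p+t)\ge b_k+ts,\qquad 0\le t\le p,\quad k\le p+1 .$$
This holds when $t=0$ or $k=p+1$. Assume it for some $t<p$, and fix $k\le p$. Put
$$\Delta=\eta_kb_k+(k+1)s,\qquad y=b_k+ts+\Delta.$$
The right side of (3) is at most $ts+kb_k+(k+1)\Delta=ts+b_{k+1}$. So $\bar\psi_{(k)}(2p+t)\ge y$. Since $p\eta_k\le k$, we have $y\ge(1+\eta_k)(b_k+(t+1)s)$, and (7) completes the induction.

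The case $k=1$, $t=p$ is the assertion of the lemma. ∎

### B. The contraction rate

Fix a metric design. For a unit vector $v$, let $\delta_i(v)\le1$ be its distance from $\mathcal V_i$. For $N\ge1$ less than the number of agents present, define
$$\theta_N(v)=\max_{1\le p\le N}\frac{\delta_{(p+1)}(v)^2}{(p-1)!}.$$
Since $\delta_{(1)}\le\delta_{(2)}$ and $1+\sum_{p=1}^N(p-1)!\le3(N-1)!$,
$$\sum_{k=1}^{N+1}\delta_{(k)}(v)^2\le3(N-1)!\;\theta_N(v).\tag{8}$$

**Proposition 1.** *Suppose that $\theta_N(v)\ge\theta>0$ for all unit vectors $v$. Then every solution of (1) satisfies*
$$\|\xi(3N+1)\|^2\le\frac{\|\xi(0)\|^2}{1+10^{-7}\theta}.$$
*If also $|e^{AT}|\le e^{\alpha T+a}$, then the observer has rate $\lambda$ whenever $q\ge K_0N(1+a/\theta)$, where $K_0$ is an absolute constant.*

**Proof of Proposition 1:** Assume $\|\xi(0)\|=1$. Let $v=\xi_{i_0}(3N+1)$ be any nonzero final error. Choose $p$ attaining the maximum in $\theta_N(v/|v|)$, and put $\delta=|v|\,\delta_{(p+1)}(v/|v|)$. Thus
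$$\delta^2\ge\theta\,(p-1)!\,|v|^2.$$
Define
$$d_i(l)=\min\Big\{1,\frac{|\xi_i(l)-v|}{\delta}\Big\},\qquad \psi_i(l)=\frac{10\,(1-|\xi_i(l)|^2)}{\delta^2}+d_i(l)^4 .$$
Both terms of $\psi_i$ are nonnegative. For $l\ge1$ we have $\xi_i(l)\in\mathcal V_i$, so $d_i(l)=1$ for all but at most $p$ agents. Hence $\psi_{(p+1)}(l)\ge1$.

We next verify (5). Put $u=\xi_i(l+1)$. Because $P_i$ is an orthogonal projection, $\langle\bar\xi_i(l),u\rangle=|u|^2$. Averaging over the neighbors $j$ of $i$ therefore gives
$$\operatorname{avg}_j|\xi_j(l)-u|^2=\operatorname{avg}_j|\xi_j(l)|^2-|u|^2.\tag{9}$$
For $x,y\in[0,1]$, Taylor's theorem gives
$$y^4\le x^4+4x^3(y-x)+6(y-x)^2\le x^4+x^6+10(y-x)^2 .$$
Take $x=d_i(l+1)$ and $y=d_j(l)$, so that $|y-x|\le|\xi_j(l)-u|/\delta$. Averaging and using (9) yields
$$\bar\psi_i(l)\le\psi_i(l+1)+d_i(l+1)^6.$$
This implies (5), since $d_i^4\le\psi_i$.

Apply Lemma 3 to the last $3p$ iterations. Since $d_{i_0}(3N+1)=0$,
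$$1-|v|^2\ge\frac{10^{-7}\delta^2}{(p-1)!}\ge10^{-7}\theta|v|^2.$$
This is the first assertion.

For the second, each event matrix has norm at most $e^{-\lambda T}$ as soon as
$$\Big\lfloor \frac{q}{3N+1}\Big\rfloor\ln(1+10^{-7}\theta)\ge4a.$$
As $\theta\le1$, this holds under the stated condition on $q$. ∎

In particular, suppose that $\sum_i\delta_i(v)^2\ge\sigma$ for all unit $v$, where $0<\sigma\le1$. By (8), the solver of [3] then converges at an exponential rate of order at least $\sigma/(m-1)!$ per iteration. The example leading to (13) shows that the factorial cannot be reduced.

### C. Choosing the inner product

**Lemma 4.** *Consider an admissible system, and let $\beta>\alpha$. In each of the following cases there is an inner product for which $|e^{AT}|\le e^{\beta T}$ and the stated inequality holds for every unit vector $v$.*

*(a) If $c_i>\mathbb P(i\in S)$ for all $i$, where $\mathbb P$ is a distribution on $\mathcal S$, then*
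$$\sum_ic_i\,\delta_i(v)^2\ge1 .$$

*(b) If every $m-1$ agents are jointly observable, then for all $i\ne j$,*
$$4\delta_j(v)^2+(3m+1)\sum_{s\ne i,j}\delta_s(v)^2\ge1 .$$

**Proof of Lemma 4:** Given a finite set $W\subset\mathbb R^m$, we seek matrices $G_i=L_i'X_iL_i$, with $X_i\succeq0$, such that
$$\sum_iw_iG_i\succ0,\qquad w\in W.\tag{10}$$
Suppose there are none. Separate the convex cone of tuples $(\sum_iw_iG_i)_{w\in W}$ from the open cone of positive definite tuples. This gives matrices $Y_w\succeq0$, not all zero, with
$$L_i\Big(\sum_ww_iY_w\Big)L_i'\preceq0,\qquad i\in\mathbf m.\tag{11}$$
We rule this out for two choices of $W$.

*Case (a).* Let $W$ consist of the vectors $c_j\mathbf 1-e_j$, with multipliers $Y_j$. Put $Y=\sum_jc_jY_j$, and write $Y=UU'$, where $U$ has full column rank $d\ge1$. Each $Y_j$ then equals $UZ_jU'$ for some $Z_j\succeq0$, and $\sum_jc_jZ_j=I_d$.

By (11), $z'Z_iz\ge z'z$ on the image of $U'L_i'$. Thus $\operatorname{tr}Z_i\ge d_i$, where $d_i=\operatorname{rank}L_iU$. Joint observability gives $\sum_{i\in S}d_i\ge d$ for every $S\in\mathcal S$. Therefore
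$$d=\sum_ic_i\operatorname{tr}Z_i\ge\sum_ic_id_i>\mathbb E\sum_{i\in S}d_i\ge d,$$
a contradiction.

*Case (b).* For each ordered pair $i\ne j$, let $W$ contain the vector with entry $-1$ at $i$, entry $3$ at $j$, and entry $3m$ elsewhere. Write $Y_{ij}[\eta]=\eta'Y_{ij}\eta$. For $\eta$ in the image of $L_s'$, (11) reads
$$\sum_jY_{sj}[\eta]\ge3\sum_iY_{is}[\eta]+3m\sum_{i,j\ne s}Y_{ij}[\eta].\tag{12}$$
Take any vectors $\eta_s\in\operatorname{im}L_s'$ with $\sum_s\eta_s=0$. By the Cauchy–Schwarz inequality,
$$Y_{ij}[\eta_i]\le2Y_{ij}[\eta_j]+2m\sum_{s\ne i,j}Y_{ij}[\eta_s].$$
Sum this over $i\ne j$ and use (12). The nonnegative number $\sum_{i\ne j}Y_{ij}[\eta_i]$ is then at most two thirds of itself, so it is zero.

Every vector in $\operatorname{im}L_s'$ occurs in such a relation, because the other $m-1$ images span $\mathbb R^n$. So the left side of (12) always vanishes, and hence so does every term on the right. All the $Y_{ij}$ therefore annihilate each $\operatorname{im}L_s'$. They are thus all zero, a contradiction.

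*Compatibility with $A$.* In both cases (10) has a solution. Replace each $G_i$ by
$$\int_0^\infty e^{-2\beta t}e^{A't}G_ie^{At}\,dt .$$
This preserves (10). The new $G_i$ still annihilates $\mathcal V_i$, because $\mathcal V_i$ is $A$-invariant.

The matrix $G=\sum_iG_i$ is positive definite by (10), and we use it as the inner product. Shifting the variable of integration shows that $|e^{AT}x|\le e^{\beta T}|x|$. Note also that
$$v'G_iv=(v-P_iv)'G_i(v-P_iv).$$

In case (a), (10) says that $G_i\prec c_iG$. So $v'G_iv\le c_i\delta_i(v)^2$, and summing over $i$ gives the inequality.

In case (b), (10) gives $G\preceq4G_j+(3m+1)\sum_{s\ne i,j}G_s$. Since $G_s\preceq G$, we have $v'G_sv\le\delta_s(v)^2$, and the inequality follows. ∎

### D. Systems that are ill conditioned in every norm

**Lemma 5.** *Let $F_1,\dots,F_n\subset\mathbf m$ satisfy $\sum_b|F_b\cap S|\ge n$ for every $S\in\mathcal S$, and let $\varepsilon>0$. There is an admissible system with $A=\alpha I_n$ that has the following property. For every norm on $\mathbb R^n$, there are an index $b$ and a unit vector $x$ lying within distance $\varepsilon$ of $\mathcal V_i$ for all $i\notin F_b$.*

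**Proof of Lemma 5:** Let $E_i$ be the matrix whose rows are the $e_b'$ with $i\in F_b$. Let $C_i$ be a small generic perturbation of $E_i$. For each $S\in\mathcal S$, the $C_i$ with $i\in S$ have at least $n$ rows in all, so together they have rank $n$. Hence the system is admissible, and $\mathcal V_i=\ker C_i$.

If $i\notin F_b$, then $E_ie_b=0$. Since $E_i$ has full row rank, a sufficiently small perturbation leaves in $\mathcal V_i$ a vector $e_b+h$ with $\sum_c|h_c|\le\varepsilon$.

Given a norm, choose $b$ so that $e_b$ is the longest standard basis vector. Then the norm of each such $h$ is at most $\varepsilon$ times that of $e_b$. Take $x$ to be $e_b$ normalized. ∎

### E. Proofs of the theorems

**Proof of Theorem 1:** Suppose first that $\kappa<1$. Take an optimal $\mathbb P$ in (2), and apply Lemma 4(a) with
$$c_i=\mathbb P(i\in S)+\frac{1-\kappa}{2m},\qquad\beta=\alpha+\frac aT.$$
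For $F\in\mathcal F$ we have $\sum_{i\in F}c_i\le(1+\kappa)/2$. Since $\delta_i\le1$ and $c_i\le2$,
$$\sum_{i\notin F}\delta_i(v)^2\ge\frac{1-\kappa}4 .$$
If only one agent survives, its $P_i$ is zero and there is nothing to prove. Otherwise apply (8) and Proposition 1 to the survivors, with
$$N=m-|F|-1,\qquad\theta=\frac{1-\kappa}{12\,(N-1)!}.$$
This gives the stated bound.

Now suppose that $\kappa\ge1$. By linear programming duality, there is a distribution on $\mathcal F$ with rational probabilities under which $\mathbb E|F\cap S|\ge1$ for every $S\in\mathcal S$. Clearing denominators gives sets $F_1,\dots,F_n\in\mathcal F$, with repetitions, as in Lemma 5.

Fix $q$, take the system of that lemma, and suppose that some gains $Q_i$ succeed. Since $A=\alpha I$ and $\emptyset\in\mathcal F$, all products of iteration matrices of the full network are uniformly bounded.

We first construct a norm in which the $P_i$ are bounded in terms of $m$ alone. Let $\Phi$ be the averaging matrix of the complete graph. For $j\ne i$, let $\Phi^{ij}$ be that of the complete graph without the arc from $j$ to $i$. This graph is strongly connected because $m\ge3$. Put
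$$R^{ij}=\Phi-\Phi^{ij}\quad(j\ne i),\qquad R^{ii}=-\sum_{j\ne i}R^{ij}.$$
For all $i$ and $j$,
$$R^{ij}=\frac1{m-1}\,e_i\Big(e_j-\frac{\mathbf 1}m\Big)'.$$
Hence $mP(R^{ij}\otimes I)$ maps $e_j\otimes x$ to $e_i\otimes P_ix$. This matrix is a linear combination of iteration matrices, and the absolute values of the coefficients sum to at most $2m^2$. It follows that
$$|x|_*=\sup_{t\ge0}\ \max_{i_1,\dots,i_t}\ (2m^2)^{-t}\,|P_{i_t}\cdots P_{i_1}x|_2$$
is finite. It is a norm of the type introduced in [13], and $|P_i|_*\le2m^2$.

Take the $b$ and $x$ that Lemma 5 provides for this norm. Let $B$ be the average of the matrices $I-P_i=Q_iL_i$ over $i\notin F_b$. Since $Q_iL_i$ annihilates $\mathcal V_i$,
$$|B|_*\le3m^2,\qquad|Bx|_*\le3m^2\varepsilon .$$
The coefficient of degree $n-k$ in the characteristic polynomial of $B$ has modulus at most $\binom nk(3m^2)^k$. Applying the Cayley–Hamilton identity to $x$ therefore gives
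$$|\det B|\le(6m^2)^n\varepsilon.$$
So $B$ has an eigenvalue of modulus at most $6m^2\varepsilon^{1/n}$.

Let $F_b$ fail, and let the survivors' graph be complete. Each iteration multiplies their mean error by $I-B$. Success therefore requires
$$1-6m^2\varepsilon^{1/n}\le e^{-a/q},$$
which is false for small $\varepsilon$. ∎

**Proof of Theorem 2:** If either $S$ or $F$ is chosen uniformly among the sets of size $r$ or $f$ respectively, and the other is any set of its own size, then $\mathbb E|S\cap F|=fr/m$. Hence $\kappa=fr/m$, and the first assertion follows from Theorem 1. From now on assume $fr<m$, and put $N=m-\lceil m/r\rceil$.

*Upper bounds in (i) and (ii).* At least $N+1$ agents survive. Deleting agents cannot decrease any $\delta_{(k)}$ with $k\le N+1$. It therefore suffices to bound $\theta_N$ for the full network. Take $\beta=\alpha+a/T$.

For (i), apply Lemma 4(a) with $\mathbb P$ uniform and $c_i=r/(m-\frac12)$. Discard the $\lceil m/r\rceil-1\le(m-1)/r$ largest terms, each of which is at most one. This leaves
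$$\sum_{k\le N+1}\delta_{(k)}^2\ge\frac1{2r}.$$
By (8), Proposition 1 applies with $\theta=1/(6r(N-1)!)$.

For (ii), the case $m=3$ is covered by (i). For $m\ge4$, apply Lemma 4(b), taking $i$ and $j$ to be the agents with the largest and second largest distances. By (8),
$$1\le\big(4(m-3)!+3(3m+1)(m-4)!\big)\,\theta_{m-2}(v)\le43\,(m-3)!\,\theta_{m-2}(v).$$
Proposition 1 gives the bound.

*Upper bound in (iii).* Let $q>a\nu_{m-1}$. Choose $\beta>\alpha$ with $\varrho_{m-1}^{\,q}e^{(\beta+\lambda)T}<1$.

Put $\mathcal W_0=\mathbb R^n$ and $\mathcal W_k=\mathcal V_1\cap\dots\cap\mathcal V_k$, so that $\mathcal W_m=0$. Choose subspaces $\mathcal X_k$ with $\mathcal W_{k-1}=\mathcal X_k\oplus\mathcal W_k$. The matrix $A$ is block triangular for this decomposition, with diagonal blocks $A_k$. Take an inner product for which the $\mathcal X_k$ are mutually orthogonal and $|e^{A_kT}|\le e^{\beta T}$.

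Let $\Lambda_s$ act as multiplication by $s^k$ on $\mathcal X_k$. Using the inner product $\langle\Lambda_sx,\Lambda_sy\rangle$ amounts to replacing $A$ by $\Lambda_sA\Lambda_s^{-1}$ and $\mathcal V_i$ by $\Lambda_s\mathcal V_i$. As $s\downarrow0$, the matrix $\Lambda_sA\Lambda_s^{-1}$ tends to $\operatorname{diag}(A_k)$.

To find the limit of $\Lambda_s\mathcal V_i$, choose a basis of $\mathcal V_i$ adapted to the chain $\mathcal V_i\cap\mathcal W_k$. For a basis vector $x\in\mathcal W_{k-1}\setminus\mathcal W_k$, the vector $s^{-k}\Lambda_sx$ tends to the $\mathcal X_k$-component of $x$. These limits are linearly independent. So the projection on $\Lambda_s\mathcal V_i$ tends to a block diagonal orthogonal projection. Its $i$th block is zero, because $\mathcal V_i\cap\mathcal W_{i-1}=\mathcal W_i$.

In the limiting system the blocks evolve independently. In block $k$, agent $k$ has zero error after every iteration. Apply Lemma 2(b) to the lengths of the errors in that block, divided by $e^{\beta T}$ once for each completed period. This shows that products of $j$ limiting event matrices have norm $O\big((\varrho_{m-1}^{\,q}e^{\beta T})^j\big)$.

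Consequently, for some $j$, all of these finitely many products have norm strictly less than $e^{-\lambda Tj}$. The same is then true for small $s>0$. By submultiplicativity, that design has rate $\lambda$.

*Lower bounds in (ii) and (iii).* Let $\mathbb G$ be the strongly connected graph in which the neighbors of agent $k$ are $1,\dots,\min\{k+1,m\}$. Let $A$ be a $2\times2$ Jordan block with eigenvalue $\alpha$. Put $C_i=0$ for $i<r$ and $C_i=I$ otherwise. This system is admissible. In every metric design, $P_i=I$ for $i<r$ and $P_i=0$ otherwise.

Let $v$ be the right Perron vector of $H_{r-1}$, padded with zeros. On $\mathbb G$, the error $v\otimes x$ becomes $\varrho_{r-1}^{\,qj}\,v\otimes e^{ATj}x$ after $j$ periods. The norm of $e^{ATj}$ grows like $je^{\alpha Tj}$, so rate $\lambda$ requires $\varrho_{r-1}^{\,q}e^a<1$. Thus
$$q^*>a\,\nu_{r-1}\ge a\,(r-1)!.\tag{13}$$
This completes (ii) and (iii).

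*Lower bound in (i).* Cover $\mathbf m$ by $r$ sets $F_b$, each of size $\lceil m/r\rceil$. These satisfy the hypothesis of Lemma 5 with $n=r$. Take a successful metric design with $q=q^*$ for the resulting system, and take the corresponding $b$ and $x$.

Relabel the agents outside $F_b$ as $1,\dots,N$. Let no agent fail, and use the graph $\mathbb G$. Its iteration matrix $M$ has size $d=mr$, norm at most one, and spectral radius at most $e^{-a/q}$.

Start (1) with every $\xi_i(0)=x$. Put
$$y(l)=\sum_{i\le N}\pi_i\langle\xi_i(l),x\rangle,$$
where $\pi$ is the left Perron vector of $H_N$ with $\pi'\mathbf 1=1$. The identity $\pi'H_N\mathbf 1=\varrho_N$ gives $\pi_N/(N+1)=1-\varrho_N$. Also $|P_ix-x|\le\varepsilon$ for $i\le N$. Hence
$$y(l+1)\ge\varrho_Ny(l)-(1-\varrho_N)-\varepsilon,$$
and so
$$\|M^l\|\ge y(l)\ge2\varrho_N^{\,l}-1-l\varepsilon.\tag{14}$$

Let $t=\lceil(q/a)\ln4d\rceil$. By (13), $q>a$, so $t\le2(q/a)\ln4d$. The eigenvalues of $M^t$ have modulus at most $1/(4d)$. The Cayley–Hamilton identity for $M^t$ therefore gives
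$$\|M^{td}\|\le\Big(1+\frac1{4d}\Big)^d-1<\frac13 .$$
Since $t$ does not depend on $\varepsilon$, we may let $\varepsilon\to0$ in (14). This yields $\varrho_N^{\,td}\le2/3$, that is, $td\ge\nu_N\ln(3/2)$. Thus
$$q^*\ge\frac{a\,N!\,\ln(3/2)}{2d\ln4d}.$$
As $d\le m^2$, this is the required bound. ∎

## VI. Concluding Remarks

The statement $q^*=\infty$ concerns uniformity. For any one admissible system, a sufficiently large $q$ works, as shown in [1]. What Theorem 1 decides is whether a communication budget can be fixed knowing only which groups are jointly observable, which groups may fail, and how fast the process grows. When it can, a suitable inner product comes from one semidefinite feasibility problem and one Lyapunov equation. This computation is centralized and is done once, off line.

The constant $K$ produced by the proofs is very large, and no effort has been made to reduce it. A polynomial gap remains in Theorem 2(i) for $r\le m-2$. The finite lower bounds are proved for metric designs with equal-weight averaging.

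The impossibility result covers all constant gains $Q_i$. It does not cover gains that vary with the iteration, or agents that detect failures and retune. How much of this additional freedom is needed when $\kappa\ge1$ is left open.

## References

[1] L. Wang, A. S. Morse, D. Fullmer, and J. Liu. A hybrid observer for a distributed linear system with a changing neighbor graph. arXiv:1706.04235, 2017.

[2] L. Wang, J. Liu, and A. S. Morse. A hybrid observer for estimating the state of a distributed linear system. *Automatica*, 2022. arXiv:2208.02936.

[3] S. Mou, J. Liu, and A. S. Morse. A distributed algorithm for solving a linear algebraic equation. *IEEE Trans. Automatic Control*, 60, 2015.

[4] A. Nedić and J. Liu. On convergence rate of weighted-averaging dynamics for consensus problems. *IEEE Trans. Automatic Control*, 62, 2017.

[5] S. Aksoy, F. Chung, and X. Peng. Extreme values of the stationary distribution of random walks on directed graphs. *Advances in Applied Mathematics*, 81, 2016.

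[6] A. Mitra and S. Sundaram. Distributed observers for LTI systems. *IEEE Trans. Automatic Control*, 63, 2018.

[7] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram. Distributed state estimation over time-varying graphs: exploiting the age-of-information. arXiv:2001.07006, 2020.

[8] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134, 1998.

[9] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Computer and System Sciences*, 65, 2002.

[10] J. Bennett, A. Carbery, M. Christ, and T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geometric and Functional Analysis*, 17, 2008.

[11] M. Fickus and D. G. Mixon. Numerically erasure-robust frames. *Linear Algebra and its Applications*, 437, 2012.

[12] M. Naor and A. Wool. The load, capacity, and availability of quorum systems. *SIAM J. Computing*, 27, 1998.

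[13] G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 22, 1960.
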